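# Componentwise Well-Conditioned Quadratic Programs with Interval Constraints Are P-Hard under Quasi-Polynomial Reductions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Parallel relaxation methods for problems with interval constraints have cheap iterations, but the number of iterations depends on the data. When the matrix and the variables are nonnegative, such constraints can be satisfied to a fixed relative accuracy in polylogarithmic parallel time. We show that this is impossible for matrices with entries of both signs, unless EXP = PSPACE.

We consider problems with identity Hessian, bounded nonnegative variables and nonzero right-hand sides, whose dimensions and integer data are at most $N$ in absolute value. Approximating the solution and deciding feasibility are both P-hard under reductions of quasi-polynomial size and polylogarithmic space. They remain so under the promise that the answer survives multiplying each matrix entry and each right-hand side by its own factor in $[1/K,K]$. Here $K=2^{(\log N)^{1-\theta}}$ for any fixed $\theta\in(0,1)$. With at most three nonzeros in each row and column, the same holds for $K=1+(\log N)^{-\theta}$. In the other direction, a Jacobi-type method settles the feasibility question in $O(\log N)$ iterations when rows have at most $d$ nonzeros and $K\ge\sqrt{3d}$.

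**Key Words.** Interval constraints, parallel algorithm, componentwise backward error, P-hardness, packing and covering.

**Abbreviated Title.** Parallel hardness of interval constraints.

## 1 Introduction

We study the problem

$$
\begin{aligned}
\text{minimize}\quad &\tfrac12\|x-x^0\|^2\\
\text{subject to}\quad &\gamma\le Ax\le\delta,\qquad 0\le x\le u,
\end{aligned}\tag{1}
$$

where $A$ is an $m\times n$ matrix with rows $a_i^T$ and the norm is Euclidean. Logarithms are to base 2.

The row-action methods of Hildreth [8] and of Herman and Lent [7] visit the constraints one after another. Iusem and De Pierro [9] treated all inequalities simultaneously. Sugimoto, Fukushima and Ibaraki [21] gave a Jacobi method that keeps one multiplier per interval and updates all multipliers in parallel. In their experiments on sparse matrices with entries of both signs, it typically needed thousands of iterations, and the usable relaxation parameters depended on the instance. This raises the question of whether some parallel method can reach a fixed relative accuracy in polylogarithmically many iterations, however the data are scaled.

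For $A\ge0$, as in tomography, there is a positive theory. Luby and Nisan [15] solved packing and covering problems to relative accuracy $\varepsilon$ in parallel time polynomial in $1/\varepsilon$ and the logarithm of the dimension. Young [23] did the same for mixed constraints, which include nonnegative interval constraints. The dependence on $\varepsilon$ has since been improved to $\varepsilon^{-3}$ for mixed problems [16] and to $\varepsilon^{-1}$ for pure ones [4], up to logarithms. For signed matrices there are fast methods whose error is proportional to a norm of $A$ [10, 20]. That error can be much larger than the terms $|a_{ij}x_j|$ that actually occur in a row.

The natural meaning of relative accuracy for signed matrices is the componentwise backward error of Oettli and Prager [17]. A **$K$-perturbation** of (1), for $K\ge1$, is obtained by multiplying each entry of $A$, $\gamma$ and $\delta$ by its own factor in $[1/K,K]$. For $A\ge0$, the algorithms of [16, 23] find a point that is feasible for some $(1+\varepsilon)$-perturbation whenever (1) is feasible.

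We call an instance **standard** if all its data are integers, $u>0$, $\gamma\le\delta$, and no $\gamma_i$ or $\delta_i$ is zero. Its **size** $N$ is the maximum of $m$, $n$ and the absolute values of the data. We consider two promise problems on standard instances.

- **FEAS($K$).** Either every $K$-perturbation is feasible or none is. Decide which.
- **SOL($K$).** Here $\gamma<0<\delta$ and $x^0\ne0$, so the origin is feasible, as in the test problems of [21]. Either the solution $\tilde x$ of every $K$-perturbation satisfies $\|\tilde x-x^0\|\le\|x^0\|/10$, or the solution of every $K$-perturbation satisfies $\|\tilde x\|\le\|x^0\|/10$. Decide which.

These promises are what we mean by componentwise well-conditioning. They become stronger, and the problems easier, as $K$ grows. Both problems can be decided sequentially in polynomial time by solving (1).

Our main result is that both problems are P-hard under polylogarithmic-space reductions of quasi-polynomial size, even for $K=2^{(\log N)^{1-\theta}}$. For matrices with at most three nonzeros in each row and column, they are hard for $K=1+(\log N)^{-\theta}$. Hence, unless EXP = PSPACE, no algorithm for (1) runs in parallel time polynomial in $\log N$ and $1/\varepsilon$ and has componentwise backward error $\varepsilon$.

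Linear programming is known to be P-hard [5]. So are the approximation of its optimal value [19] and the exact solution of packing problems [22]. Kalai, Raz and Regev [11], using the no-signaling proofs of [12], proved hardness of approximation over a polyhedron fixed in advance. These statements concern constraints that hold exactly.

The usual gate-by-gate reductions lose a factor depending on $K$ at each level of the circuit when the coefficients are perturbed. They survive only if a zero can be distinguished from an exponentially small number. The restriction to standard instances removes this possibility, since every row has a nonzero right-hand side and all data are polynomially bounded.

The closest earlier idea is that of Feige and Kilian [6]. In their refereed games for EXP, the referee bisects the time interval of a computation and compares low-degree encodings of configurations at hidden random points. We take this idea from them. Bisection in time goes back to Savitch [18], the use of polynomials and random curves to [1, 2], and variables describing local views appear in [11, 12]. A version of our result with $K$ close to 1 could perhaps be derived from [6] through the linear programs of [13], although we have not seen it stated. What we add is a direct linear system that keeps no history of the game and tolerates very large multiplicative errors in all its coefficients.

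Section 2 gives a parallel method for large $K$, which shows how far hardness can extend. Section 3 contains the reduction, Section 4 derives the lower bounds, and Section 5 lists what remains open.

## 2 Parallel Relaxation Method

Write the $2m$ inequalities $a_i^Tx\le\delta_i$ and $-a_i^Tx\le-\gamma_i$ as

$$
p_h^Tx+b_h^-\le s_h(x):=c_h^Tx+b_h^+,\qquad h=1,\dots,2m.
$$

Here $p_h,c_h\ge0$ are the positive and negative parts of the coefficient vector, and $b_h^+,b_h^-$ are those of the right-hand side. In a standard instance, $\max\{b_h^+,b_h^-\}\ge1$. The following method is simultaneous bound tightening followed by a geometric average.

**Algorithm 2.1.**

*Initialization:* Put $x^{(0)}:=u$ and $T:=\lceil2\log N\rceil$.

*Iteration $k$* $(k=0,\dots,T-1)$:

(i) Compute all $s_h(x^{(k)})$ in parallel.

(ii) For all $j$ in parallel, put
$$
x_j^{(k+1)}:=\min\Big\{x_j^{(k)},\ \min_{h:\,p_{hj}>0}s_h(x^{(k)})/p_{hj}\Big\}.
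$$

*Output:* $y:=(2^{T+1}-1)^{-1}\sum_{k=0}^T2^kx^{(k)}$.

**Theorem 2.1.** *Suppose that a standard instance is feasible and each row of $A$ has at most $d\ge1$ nonzeros. Then*

$$
p_h^Ty+b_h^-\le3d\,s_h(y)\qquad\text{for all }h.\tag{2}
$$

*Any $y$ with $0\le y\le u$ satisfying (2) is feasible for some $\sqrt{3d}$-perturbation. Thus Algorithm 2.1, followed by the test (2), decides FEAS($K$) for $K\ge\sqrt{3d}$.*

*Proof.* Let $x^*$ be feasible. Since $p_{hj}x_j^*\le s_h(x^*)$ and $s_h$ is monotone, induction gives $x^{(k)}\ge x^*$. Hence $y\ge x^*$ and
$$s_h(y)\ge\max\{b_h^+,b_h^-\}\ge1.$$
We also have $p_{hj}x_j^{(k+1)}\le s_h(x^{(k)})$ and $p_{hj}u_j\le N^2\le2^{T+1}-1$. Taking the weighted average gives
$$
p_{hj}y_j\le1+2s_h(y)\le3s_h(y).
$$
If $b_h^->0$, feasibility forces $c_h\neq0$. So the left side of (2) has at most $d$ nonzero terms, each at most $3s_h(y)$. This proves (2).

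With $K=\sqrt{3d}$, inequality (2) reads
$$p_h^Ty/K-Kc_h^Ty\le Kb_h^+-b_h^-/K.$$
Perturb $\gamma_i$ and $\delta_i$ outward as far as allowed. As row $i$ ranges over its perturbations, its value at $y$ fills an interval. The two inequalities for that row say that this interval meets the perturbed constraint interval. □

When $A\ge0$, much smaller $K$ suffices. FEAS($1+\varepsilon$) is then decided by [23].

For $A\ge0$, even SOL(1) is decided in polylogarithmic parallel time. Consider the packing problem of maximizing $x^Tx^0$ over feasible $x\le\max\{x^0,0\}$, and note that $\tilde x$ is feasible for it. In the first case of the promise, its value is at least $0.9\|x^0\|^2$. In the second, the projection inequality $(x-\tilde x)^T(x^0-\tilde x)\le0$ bounds the value by $0.2\|x^0\|^2$. The algorithm of [15] separates these cases.

## 3 Hardness Theorems

We reduce from the circuit value problem. Its input is a list of $s$ gates, each of which is a constant 0 or 1, or the NAND of two earlier gates. The task is to find the value of the last gate. This problem is P-complete under logarithmic-space reductions [14]. By prefixing constant gates, we may assume $s=2^\ell$ with $\ell\ge1$.

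It is convenient to pass through an intermediate object. A **comparison system** has variables in $[0,1]$, one of which is marked and denoted by $\xi$. Its constraints are comparisons
$$
\sum_{j\in S}x_j\le\sum_{j\in T}x_j,\qquad S\cap T=\emptyset .
$$
A **simple solution** is a 0/1 solution in which each side of each comparison contains at most one variable equal to 1. A **$(\Lambda,\sigma)$-solution** is a vector with entries in $[0,1]$ such that, for every comparison,
$$
\sum_{j\in S}x_j\le\Lambda\sum_{j\in T}x_j+\sigma .
$$

We first build a system in which errors multiply only along $O(\ell)$ levels, although the circuit may have depth $s$. We then make it sparse and convert it into problem (1).

### 3.1 The comparison system of a circuit

Fix an integer $\Lambda\ge2$. Choose a prime $r$ with
$$
\Lambda^{5\ell+18}\le r\le2\Lambda^{5\ell+18},
$$
and put $F=\mathbb Z/r\mathbb Z$ and $\sigma=r^{-2}$.

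Label gate $t$ by the binary expansion $e_t\in\{0,1\}^\ell\subset F^\ell$ of $t-1$. Let $\chi_t$ be the multilinear polynomial that equals 1 at $e_t$ and 0 at the other points of $\{0,1\}^\ell$. Define
$$
V_t=\sum_{i\le t}(\text{value of gate }i)\,\chi_i,\qquad t=0,\dots,s.
$$
Each $V_t$ has total degree at most $\ell$. Also, $V_0=0$ and $V_s(e_s)$ is the output of the circuit. The polynomials $V_t$ are used in the analysis only. The reduction does not compute them.

If gate $t$ is a NAND gate, let $e_t',e_t''$ be the labels of its inputs and put $G_t(a,b)=1-ab$. If it is a constant gate, put $e_t'=e_t''=0$ and let $G_t$ be that constant. Then, for all $q\in F^\ell$,

$$
V_t(q)=V_{t-1}(q)+\chi_t(q)\,G_t\big(V_{t-1}(e_t'),V_{t-1}(e_t'')\big).\tag{3}
$$

Let $\varphi_{t,q}$ be the curve in $F^\ell$ of degree at most two that takes the values $q,e_t',e_t''$ at $\tau=0,1,2$. For $w\in F^\ell$, put
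$$
\varphi_{t,q,w}(\tau)=\varphi_{t,q}(\tau)+\tau(\tau-1)(\tau-2)\,w .
$$
For each fixed $\tau\notin\{0,1,2\}$, the map $w\mapsto\varphi_{t,q,w}(\tau)$ is a bijection of $F^\ell$.

Let $\mathcal G$ be the set of univariate polynomials over $F$ of degree at most $3\ell$. For $g\in\mathcal G$, put
$$
H_{t,q}(g)=g(0)+\chi_t(q)\,G_t(g(1),g(2)).
$$
By (3), the polynomial $g^*_{t,q,w}=V_{t-1}\circ\varphi_{t,q,w}$ belongs to $\mathcal G$ and satisfies

$$
H_{t,q}(g^*_{t,q,w})=V_t(q).\tag{4}
$$

A dyadic interval is an interval $I=[i,j]$ with integer endpoints obtained from $[0,s]$ by repeated halving. If its length is at least two, let $I'$ and $I''$ be its left and right halves.

In what follows, $p,v,q,w$ range over $F^\ell$, and $a,b,c$ range over $F$. Besides two single variables $\xi$ and $\eta$, the system has three families of variables.

- $X_I(p,a,q,b)$, for each dyadic $I=[i,j]$. It represents the claim that $V_i(p)=a$ and $V_j(q)=b$.
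- $Y_I(p,a,v,c,q,b)$, for each dyadic $I$ of length at least two. It adds the claim that $V_{(i+j)/2}(v)=c$.
- $Z_t(q,w,g)$, for $1\le t\le s$ and $g\in\mathcal G$. It represents the claim that $g=g^*_{t,q,w}$.

The comparisons are the following, for all values of the free indices, with $\tau\in F\setminus\{0,1,2\}$:

$$
X_I(p,a,q,b)\le\sum_cY_I(p,a,v,c,q,b),\tag{5}
$$
$$
\sum_bY_I(p,a,v,c,q,b)\le X_{I'}(p,a,v,c),\tag{6}
$$
$$
Y_I(p,a,v,c,q,b)\le X_{I''}(v,c,q,b),\tag{7}
$$
$$
X_{[t-1,t]}\big(\varphi_{t,q,w}(\tau),a,q,b\big)\le\sum_{g:\ g(\tau)=a,\ H_{t,q}(g)=b}Z_t(q,w,g),\tag{8}
$$
$$
\sum_{g\in\mathcal G}Z_t(q,w,g)\le\eta,\tag{9}
$$
$$
\xi\le X_{[0,s]}(p,0,e_s,1).\tag{10}
$$

The essential feature of (8) is that the variables $Z_t(q,w,g)$ do not depend on $\tau$.

**Lemma 3.1.** *If the circuit outputs 1, the system has a simple solution with $\xi=1$.*

*Proof.* Put $\xi=\eta=1$. Give every other variable the value 1 if its claim is true, and 0 otherwise.

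In each sum, at most one index corresponds to a true claim. Comparisons (5)–(7) and (9) follow at once. If the left side of (8) equals 1, then $a=g^*_{t,q,w}(\tau)$ and $b=V_t(q)$. By (4), the right side then contains $Z_t(q,w,g^*_{t,q,w})=1$. Finally, (10) holds because $V_0=0$ and $V_s(e_s)=1$. □

### 3.2 Approximate solutions of the system

Fix a $(\Lambda,\sigma)$-solution. For $I=[i,j]$, define
$$
E_I(p,q)=\sum_{b\ne V_j(q)}X_I\big(p,V_i(p),q,b\big),
\qquad
\bar E_I=\max_q\ r^{-\ell}\sum_pE_I(p,q).
$$
Thus $E_I$ is the weight placed on claims that are right at the beginning of $I$ and wrong at its end. Put $\mu=13\ell\Lambda^2/r$.

**Lemma 3.2.** *For every $t$, we have $\bar E_{[t-1,t]}\le\mu$.*

*Proof.* Fix $q$ and $w$, and abbreviate $\varphi=\varphi_{t,q,w}$ and $g^*=g^*_{t,q,w}$. Take the relaxed form of (8) with $a=g^*(\tau)$, and sum it over $b\ne V_t(q)$. By (4), the polynomial $g^*$ does not occur on the right. Hence
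$$
E_{[t-1,t]}(\varphi(\tau),q)\le\Lambda\sum_{g\ne g^*,\ g(\tau)=g^*(\tau)}Z_t(q,w,g)+r\sigma .
$$

A polynomial $g\neq g^*$ in $\mathcal G$ agrees with $g^*$ at no more than $3\ell$ points. By (9), we also have $\sum_gZ_t(q,w,g)\le\Lambda+\sigma\le2\Lambda$. Averaging over the $r-3\ge r/2$ admissible values of $\tau$ gives
$$
\frac1{r-3}\sum_\tau E_{[t-1,t]}(\varphi(\tau),q)\le\frac{6\ell\Lambda^2}{r-3}+\frac1r\le\mu .
$$

Now average over $w$. For each admissible $\tau$, the point $\varphi_{t,q,w}(\tau)$ runs through $F^\ell$ exactly once. So the left side becomes $r^{-\ell}\sum_pE_{[t-1,t]}(p,q)$. Since $q$ was arbitrary, the lemma follows. □

**Lemma 3.3.** *If $I$ has length at least two, then $\bar E_I\le\Lambda^2(\bar E_{I'}+\bar E_{I''})+\mu$.*

*Proof.* Let $I=[i,j]$ and fix $p,v,q$. Put $a=V_i(p)$, $c^*=V_{(i+j)/2}(v)$ and $b^*=V_j(q)$, and write $Y(c,b)=Y_I(p,a,v,c,q,b)$.

Sum the relaxed form of (5) over $b\ne b^*$, and separate the terms with $c=c^*$. Since the variables are nonnegative,
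$$
E_I(p,q)\le\Lambda\Big(\sum_{c\ne c^*}\sum_bY(c,b)+\sum_{b\ne b^*}Y(c^*,b)\Big)+r\sigma .
$$
By (6), the double sum is at most $\Lambda E_{I'}(p,v)+r\sigma$. By (7), the single sum is at most $\Lambda E_{I''}(v,q)+r\sigma$. Therefore
$$
E_I(p,q)\le\Lambda^2\big(E_{I'}(p,v)+E_{I''}(v,q)\big)+3\Lambda/r .
$$

Average over $p$ and $v$. The average of $E_{I'}(p,v)$ is at most $\bar E_{I'}$, and that of $E_{I''}(v,q)$ is at most $\bar E_{I''}$. Finally, $3\Lambda/r\le\mu$. □

**Theorem 3.1.** *Given a circuit with $2^\ell$ gates and an integer $\Lambda\ge2$, the system (5)–(10) has $\Lambda^{O(\ell^2)}$ variables and comparisons. It can be written down in workspace $O(\ell^2\log\Lambda)$, and $1/\sigma$ is an integer of size $\Lambda^{O(\ell)}$. Moreover:*

(a) *if the circuit outputs 1, there is a simple solution with $\xi=1$;*

(b) *if the circuit outputs 0, every $(\Lambda,\sigma)$-solution has $\xi\le\Lambda^{-10}$.*

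*Proof.* There are $O(s\,r^{5\ell+1})$ variables and comparisons. Each has an index of $O(\ell\log r)$ bits. Deciding whether a variable occurs in a comparison requires only arithmetic in $F$ and the description of one gate. The prime $r$ is found by trial division. This gives the bounds on size and space.

Part (a) is Lemma 3.1.

For (b), Lemmas 3.2 and 3.3 give, by induction, $\bar E_I\le(3\Lambda^2)^k\mu$ for every dyadic interval of length $2^k$. Since $V_0=0$ and $V_s(e_s)=0$, the variable on the right of (10) is one of the terms of $E_{[0,s]}(p,e_s)$. Averaging the relaxed form of (10) over $p$ gives
$$
\xi\le\Lambda(3\Lambda^2)^\ell\mu+\sigma
\le\frac{26\,\ell\,3^\ell\Lambda^{2\ell+3}}{r}
\le\frac{\Lambda^{5\ell+8}}r\le\Lambda^{-10}.
$$
Here we used $26\le\Lambda^5$, $\ell\le\Lambda^\ell$ and $3\le\Lambda^2$. □

### 3.3 Sparse systems

**Lemma 3.4.** *Let a comparison system have at most $2^h$ variables and at most $2^h$ comparisons, where $h\ge1$. In workspace $O(h)$ one can construct a system of size $O(4^h)$, containing the original variables, with the following properties.*

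(a) *Each comparison contains at most three variables. Each variable occurs in at most three comparisons, and each original variable in two.*

(b) *Every simple solution of the original system extends to a 0/1 solution of the new one.*

(c) *If $\lambda\ge1$ and $\lambda^{4h+3}\le2$, every $(\lambda,\sigma')$-solution of the new system restricts to a $(2,\,2\cdot4^{h+1}\sigma')$-solution of the original one.*

*Proof.* For each original variable $x_j$, take two complete binary trees of depth $h$ whose nodes are new variables. Attach both roots to $x_j$ as children. Along each edge of the first tree, including the attaching edge, impose "parent $\le$ child". Along each edge of the second, impose "child $\le$ parent". Assign to each original comparison $i$ its own leaf $x_{ij}^+$ of the first tree and its own leaf $x_{ij}^-$ of the second.

Replace comparison $i$, with sides $S$ and $T$, by two further complete binary trees of depth $h$ whose internal nodes are new variables.

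- The first has the variables $x_{ij}^+$, $j\in S$, as leaves. At each internal node impose "sum of children $\le$ parent".
- The second has the variables $x_{ij}^-$, $j\in T$, as leaves. At each internal node impose "parent $\le$ sum of children".

Unused leaf positions are omitted from the sums. Finally, require the first root to be at most the second root.

Property (a) is immediate. For (b), give each copy the value of its original, and each summation node the sum of its leaves. These sums are 0 or 1 because the solution is simple.

For (c), let $\rho_S$ and $\rho_T$ be the two roots for comparison $i$. Adding the relaxed inequalities level by level gives
$$
x_j\le\lambda^{h+1}\big(x_{ij}^++(h+1)\sigma'\big),\qquad
\sum_{j\in S}x_{ij}^+\le\lambda^h(\rho_S+2^h\sigma'),\qquad
\rho_S\le\lambda\rho_T+\sigma',
$$
$$
\rho_T\le\lambda^h\Big(\sum_{j\in T}x_{ij}^-+2^h\sigma'\Big),\qquad
x_{ij}^-\le\lambda^{h+1}\big(x_j+(h+1)\sigma'\big).
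$$
Since $|S|,|T|\le2^h$, these combine to
$$
\sum_{j\in S}x_j\le\lambda^{4h+3}\Big(\sum_{j\in T}x_j+2^h(2h+5)\sigma'\Big).
$$
The claim follows from $2h+5\le4\cdot2^h$. □

### 3.4 Reduction to problem (1)

Take a comparison system with $n_0$ variables. Let $K=k_1/k_2>1$ for positive integers $k_1,k_2$, and let $1/\sigma$ be a positive integer. Put
$$
\alpha=k_2^2,\qquad\beta=k_1^2,\qquad B=200\beta^3/\sigma,\qquad R=10n_0,\qquad D=\beta^2RB.
$$
Note that $\beta/\alpha=K^2\le\beta$.

Give the variables of the system the bounds $0\le x_j\le B$. Add a variable $\zeta$ with $0\le\zeta\le RB$. Impose

$$
-D\le\alpha\sum_{j\in S}x_j-\beta\sum_{j\in T}x_j\le1\quad\text{for each comparison},
\qquad
-D\le\alpha\zeta-\beta R\xi\le1.\tag{11}
$$

Let $x^0$ have the entry $RB$ in position $\zeta$ and zeros elsewhere. This is a standard instance $\mathcal I$ with $\gamma<0<\delta$. Let $\mathcal I'$ be the standard instance obtained by adding the row

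$$
\alpha RB\le\beta\zeta\le D.\tag{12}
$$

**Lemma 3.5.**

(a) *If the system has a 0/1 solution with $\xi=1$, then every $K$-perturbation of $\mathcal I'$ is feasible, and the solution of every $K$-perturbation of $\mathcal I$ satisfies $\|\tilde x-x^0\|\le\|x^0\|/10$.*

(b) *If every $(K^4,\sigma)$-solution has $\xi\le1/(200K^8)$, then no $K$-perturbation of $\mathcal I'$ is feasible, and the solution of every $K$-perturbation of $\mathcal I$ satisfies $\|\tilde x\|\le\|x^0\|/10$.*

*Proof.* (a) Multiply the 0/1 solution by $B$ and put $\zeta=RB$. Since $K\alpha=\beta/K$, every perturbed row of (11) has value at most 0 at this point. Its value is also at least $-K\beta RB\ge-D/K$. Thus every perturbation of (11) is satisfied.

A perturbed row (12) has value between $\beta RB/K=K\alpha RB$ and $K\beta RB\le D/K$, so it is satisfied too. The squared distance of the point from $x^0$ is at most $n_0B^2\le(RB)^2/100$. The optimal solution is at least as close.

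(b) Let $(x,\zeta)$ be feasible for a perturbation of $\mathcal I$. The upper inequalities in (11) give
$$\frac\alpha K\sum_{j\in S}x_j-K\beta\sum_{j\in T}x_j\le K,$$
and a similar bound for the last row. Hence
$$
\sum_{j\in S}x_j\le K^4\sum_{j\in T}x_j+\beta,\qquad\zeta\le K^4R\xi+\beta .
$$
As $\beta/B\le\sigma$, the vector $x/B$ is a $(K^4,\sigma)$-solution. So $\xi\le B/(200K^8)$. Since $B\ge200\beta K^4$, we obtain

$$
\zeta\le\frac{RB}{100K^4}.\tag{13}
$$

Every perturbation of (12) requires $\zeta\ge RB/K^4$. Thus no perturbation of $\mathcal I'$ is feasible.

Finally, $\tilde x$ is the projection of $x^0$ onto a closed convex set containing the origin. Therefore $\|\tilde x\|^2\le\tilde x^Tx^0$. By (13), this is at most $(RB)^2/100$. □

**Theorem 3.2.** *There is an absolute integer constant $C$ with the following property. From a circuit with $2^\ell$ gates, one can construct instances of SOL($K$) and FEAS($K$) that satisfy the first alternative of their promise if the circuit outputs 1, and the second if it outputs 0. This can be done in each of two settings:*

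(a) *for any integer $K\ge2$, with size $K\le N\le K^{C\ell^2}$, in workspace $O(\ell^2\log K)$;*

(b) *for $K=1+1/(C\ell^2)$, with size $N\le2^{C\ell^2}$ and at most three nonzeros in each row and column of $A$, in workspace $O(\ell^2)$.*

*Proof.* (a) Apply Theorem 3.1 with $\Lambda=K^4$, and then Lemma 3.5 with $k_1=K$ and $k_2=1$. The hypothesis of Lemma 3.5(b) holds for a circuit with output 0, because $\Lambda^{-10}\le1/(200\Lambda^2)$. All data are polynomially bounded in $K$, $1/\sigma$ and the size of the system. The entry $\beta=K^2$ ensures $N\ge K$.

(b) Apply Theorem 3.1 with $\Lambda=2$, and then Lemma 3.4 with $h=O(\ell^2)$. Put
$$
M=32h+24,\qquad K_0=1+1/M,\qquad\sigma'=\sigma/(2\cdot4^{h+1}).
$$
Then $(K_0^4)^{4h+3}\le e^{1/2}<2$. If the circuit outputs 0, every $(K_0^4,\sigma')$-solution of the sparse system restricts to a $(2,\sigma)$-solution of the original one. It therefore has $\xi\le2^{-10}\le1/(200K_0^8)$. If the circuit outputs 1, the sparse system has a 0/1 solution with $\xi=1$.

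Now apply Lemma 3.5 with $k_1=M+1$, $k_2=M$ and tolerance $\sigma'$. The variable $\xi$ occurs in three rows and $\zeta$ in at most two, so sparsity is preserved. For large $C$ we have $1+1/(C\ell^2)\le K_0$, and the promises for $K_0$ imply those for any smaller factor. □

## 4 Lower Bounds on Parallel Time

By parallel time $t(N)\ge\log N$ we mean computation by Boolean circuits of bounded fan-in and depth $t(N)$ that are uniform in space $O(t(N))$. Such circuits can be simulated in space $O(t(N))$ [3]. It is therefore enough to prove lower bounds on space.

We compose a reduction with a decision algorithm in the usual way, recomputing each bit of the constructed instance when it is needed. The workspaces then add, up to a constant factor.

**Theorem 4.1.** *Fix $\theta\in(0,1)$. Suppose that SOL($K$) or FEAS($K$) can be decided in space $(\log N)^{O(1)}$ in one of the following cases:*

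(a) *$K=2^{(\log N)^{1-\theta}}$;*

(b) *$K=1+(\log N)^{-\theta}$, and $A$ has at most three nonzeros in each row and column.*

*Then every language in P can be decided in polylogarithmic space, and EXP = PSPACE.*

*Proof.* Decreasing $\theta$ strengthens the promises, so we may assume $\theta=1/j$ for an integer $j\ge2$.

For (a), use Theorem 3.2(a) with the factor $2^\kappa$, where $\kappa=(C\ell^2)^{j-1}$. Then $\log N\le(C\ell^2)^j$, so $(\log N)^{1-1/j}\le\kappa$. The instance satisfies the required promise.

For (b), use Theorem 3.2(b) and append $2^{(C\ell^2)^j}$ zero columns, with upper bound 1 and target value 0. These affect neither promise. Now $(\log N)^{-1/j}\le1/(C\ell^2)$, as required.

In both cases $\log N=\ell^{O(1)}$, and the reduction uses space $\ell^{O(1)}$. Hence the circuit value problem, and with it all of P, is in polylogarithmic space. Applying this to exponentially padded languages gives EXP $\subseteq$ PSPACE. □

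**Corollary 4.1.** *Assume EXP $\ne$ PSPACE, and let $K$ and $A$ be as in either case of Theorem 4.1. No algorithm with parallel time $(\log N)^{O(1)}$ returns, for every such standard instance with $\gamma<0<\delta$, a point within $\|x^0\|/4$ of the solution of some $K$-perturbation.*

*Proof.* Under the first alternative of SOL($K$), the returned point is within $0.35\|x^0\|$ of $x^0$. Under the second, it is at distance at least $0.65\|x^0\|$. Comparing this distance with $\|x^0\|/2$ would decide SOL($K$). □

The corollary covers any finite-precision iterative method whose iterations take polylogarithmic parallel time. This includes the method of [21] with any rule for relaxation parameters, diagonal scaling or extrapolation that can be evaluated in such time. Under the stated assumption, none of these methods has a polylogarithmic bound on its number of iterations.

A stronger assumption gives stronger conclusions.

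**Theorem 4.2.** *Assume that circuits with $s$ gates cannot be evaluated in space $s^{o(1)}$. Then neither SOL($K$) nor FEAS($K$) can be decided*

(a) *in space $2^{o(\sqrt{\log N})}$ for $K=2$, or*

(b) *in space $(\log N)^{O(1)}$ for $K=N^{1/(\log\log N)^3}$.*

*Proof.* For (a), Theorem 3.2(a) gives $\log N=O(\ell^2)$. The supposed algorithm would evaluate the circuit in space $2^{o(\ell)}=s^{o(1)}$.

For (b), use Theorem 3.2(a) with the factor $2^\kappa$, where $\kappa=2^{\lceil(C\ell^2)^{1/3}\rceil}$. Since $N\ge2^\kappa$, we have $(\log\log N)^3\ge C\ell^2$. Since also $\log N\le C\ell^2\kappa$, it follows that $\log N/(\log\log N)^3\le\kappa$. So the required promise holds. Moreover $\log N=s^{o(1)}$, and the circuit would again be evaluated in space $s^{o(1)}$. □

## 5 Conclusion

For standard instances, the parallel complexity of satisfying interval constraints to relative accuracy depends on the signs in the matrix. The table lists the results for FEAS($K$). The right column assumes EXP $\neq$ PSPACE and holds for every fixed $\theta\in(0,1)$.

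| Matrix | Polylogarithmic parallel time | No polylogarithmic parallel time |
|---|---|---|
| Nonnegative | $K=1+(\log N)^{-c}$, any fixed $c$, by [23] | — |
| Signed, at most three nonzeros per row and column | $K=3$ | $K=1+(\log N)^{-\theta}$ |
| Signed, unrestricted | $K=\sqrt{3N}$ | $K=2^{(\log N)^{1-\theta}}$ |

The lower bounds are worst-case statements, and they concern componentwise rather than normwise conditioning. They say nothing against the practical performance of parallel relaxation on typical data.

Three questions remain open. Our reduction has quasi-polynomial size, so it does not show that FEAS(2) is P-complete under logarithmic-space reductions. We do not know whether hardness holds for $K=N^c$ with some small $c>0$. Nor do we know whether it holds for a constant $K>1$ when rows and columns have a bounded number of nonzeros.

## References

[1] L. Babai, L. Fortnow and C. Lund, Non-deterministic exponential time has two-prover interactive protocols, *Comput. Complexity* 1 (1991) 3–40.

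[2] D. Beaver and J. Feigenbaum, Hiding instances in multioracle queries, *Proc. STACS* (1990) 37–48.

[3] A. Borodin, On relating time and space to size and depth, *SIAM J. Comput.* 6 (1977) 733–744.

[4] J. Diakonikolas and G. Kornowski, Nearly-tight oracle complexity of packing and covering linear programs, arXiv:2611.30805 (2026).

[5] D. Dobkin, R.J. Lipton and S. Reiss, Linear programming is log-space hard for P, *Inform. Process. Lett.* 8 (1979) 96–97.

[6] U. Feige and J. Kilian, Making games short, *Proc. 29th STOC* (1997) 506–516.

[7] G.T. Herman and A. Lent, A family of iterative quadratic optimization algorithms for pairs of inequalities, with application in diagnostic radiology, *Math. Prog. Study* 9 (1978) 15–29.

[8] C. Hildreth, A quadratic programming procedure, *Naval Res. Logistics Quart.* 4 (1957) 79–85.

[9] A.N. Iusem and A.R. De Pierro, A simultaneous iterative method for computing projections on polyhedra, *SIAM J. Control Optim.* 25 (1987) 231–243.

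[10] A. Jambulapati and K. Tian, Revisiting area convexity: faster box-simplex games and spectrahedral generalizations, arXiv:2303.15627 (2023).

[11] Y.T. Kalai, R. Raz and O. Regev, On the space complexity of linear programming with preprocessing, *Proc. ITCS* (2016) 293–300.

[12] Y.T. Kalai, R. Raz and R.D. Rothblum, How to delegate computations: the power of no-signaling proofs, *Proc. 46th STOC* (2014) 485–494.

[13] D. Koller, N. Megiddo and B. von Stengel, Fast algorithms for finding randomized strategies in game trees, *Proc. 26th STOC* (1994) 750–759.

[14] R.E. Ladner, The circuit value problem is log space complete for P, *SIGACT News* 7 (1975) 18–20.

[15] M. Luby and N. Nisan, A parallel approximation algorithm for positive linear programming, *Proc. 25th STOC* (1993) 448–457.

[16] M.W. Mahoney, S. Rao, D. Wang and P. Zhang, Approximating the solution to mixed packing and covering LPs in parallel $\tilde O(\varepsilon^{-3})$ time, *Proc. 43rd ICALP* (2016) 52:1–52:14.

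[17] W. Oettli and W. Prager, Compatibility of approximate solution of linear equations with given error bounds for coefficients and right-hand sides, *Numer. Math.* 6 (1964) 405–409.

[18] W.J. Savitch, Relationships between nondeterministic and deterministic tape complexities, *J. Comput. System Sci.* 4 (1970) 177–192.

[19] M. Serna, Approximating linear programming is log-space complete for P, *Inform. Process. Lett.* 37 (1991) 233–236.

[20] J. Sherman, Area-convexity, $\ell_\infty$ regularization, and undirected multicommodity flow, *Proc. 49th STOC* (2017) 452–460.

[21] T. Sugimoto, M. Fukushima and T. Ibaraki, A parallel relaxation method for quadratic programming problems with interval constraints, *J. Comput. Appl. Math.* 60 (1995) 219–236.

[22] L. Trevisan and F. Xhafa, The parallel complexity of positive linear programming, *Parallel Process. Lett.* 8 (1998) 527–533.

[23] N.E. Young, Sequential and parallel algorithms for mixed packing and covering, *Proc. 42nd FOCS* (2001) 538–546.
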